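# Optimal and Near-Optimal Unbiased Estimators for Evaluating Agents with Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich et al. (2006) found the minimum variance unbiased estimator of an agent's expected utility. In their theorem, unknown agents may condition on the whole history, a single hand is scored, and the evaluator needs a correct belief about the agents. We study finite games in which unknown agents act on information sets, each occurring at a fixed time step. The evaluator sees $n$ complete, independent hands played with fixed strategies. Given a correct belief, we find the minimum variance unbiased estimator exactly, for every $n$. We then give a polynomial-time, exactly unbiased estimator that needs no correct belief. At every strategy profile, its variance is at most $1+O(1/n)$ times the minimum, plus a term exponentially small in $\sqrt n$. We prove a finite-sample bound whose multiplicative factor depends only on $n$, the depth of the game, and the least positive probability of reaching an information set. The rate $1/n$ cannot be improved, and the additive term cannot be dropped.

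## Introduction

A poker player who sees an opponent call a bet learns something about every hand in which that opponent holds the same cards and faces the same bet. The usual tools for measuring skill make limited use of this. They correct each hand for luck and average the results. When hands are expensive, it matters how much accuracy this gives up.

The theory of these tools begins with Zinkevich et al. (2006), who take part of the dynamics to be known and the rest to be arbitrary. They show that the unbiased estimators for one hand are exactly their *advantage sums*, and that the advantage sum built from the true dynamics has minimum variance. MIVAT (White & Bowling 2009) learns the value function for such a sum. Imaginary observations (Bowling et al. 2008) and AIVAT (Burch et al. 2018), the current standard, also use the fact that an opponent cannot see every card. This takes them outside the 2006 theorem. AIVAT is proved unbiased, but not optimal. Kim and Sandholm (2026) show that fitting its value function to the evaluation data can produce false conclusions. Li, Chen, and Huang (2026) avoid this by fitting only to earlier hands.

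A second approach pools the hands, estimates each unknown probability by its frequency, and evaluates the resulting model. Grünewälder and Obermayer (2009) show that this is unbiased and optimal in acyclic Markov reward processes, with bias measured conditionally on visiting the evaluated state. Portnoy (1977) proves that maximum likelihood and minimum variance unbiased estimation are asymptotically equivalent in regular exponential families. Games with information sets are instead staged trees, which in general form curved exponential families (Görgen, Leonelli, & Marigliano 2020). Here pooling can be biased, and no estimator need be best at all profiles. First-order lower bounds, like that of Jiang and Li (2016) for tree MDPs, do not settle the question, since they vanish at equilibria of zero-sum games.

This paper compares all unbiased functions of an $n$-hand match. We assume complete records, fixed strategies, and information sets that occur at fixed times. Any number of agents may be unknown, and perfect recall is not required. Let $M_n(\sigma)$ be the least variance of an unbiased estimator under the profile $\sigma$. We characterize the unbiased estimators for one hand and determine $M_n(\sigma)$ exactly for all $n$. Our main result, Theorem 8, gives one unbiased estimator, constructed without knowledge of $\sigma$, that satisfies

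$$\mathbf{Var}_\sigma\le\Big(1+\frac{CT^3}{np}+\frac{CT^6}{n}\Big)M_n(\sigma)+CT^2|\mathcal I|\exp(-p\sqrt n/8)$$

whenever $np\ge T^3$, $n\ge16T^4$, and utilities lie in $[0,1]$. Here $C$ is an absolute constant, $T$ is the depth, $\mathcal I$ is the set of information sets, and $p$ is the least positive probability of reaching one. The bound covers profiles with unused actions, and profiles at which $M_n$ decays faster than $1/n$.

Several ingredients are classical. Treating the best unbiased estimator as a projection goes back to Barankin (1949), and testing against higher derivatives of the likelihood to Bhattacharyya (1946). Rotating a held-out sample is a form of cross-fitting (Chernozhukov et al. 2018). The unavoidable relative loss of order $1/n$ is in the spirit of Efron's (1975) statistical curvature.

## Example: Poker

### A One-Card Game

Alice and Bob each ante one chip. Alice privately receives a winning or a losing card, with equal probability. She may check, which leads to a showdown, or bet one chip, after which Bob calls or folds. Suppose she bets a winner with probability $x$ and a loser with probability $y$, and Bob calls with probability $q$. Her expected winnings are

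$$\tfrac12\big(xq+y(2-3q)\big).$$

The equilibrium is $x=1$, $y=1/3$, $q=2/3$.

### Luck and Skill

Suppose both players use the equilibrium, but the evaluator knows neither strategy. A hand in which Bob calls a bluff looks like good play on his part. Yet he would have called a winner just as often, so his gain is luck. Removing that luck requires Alice's bluffing frequency, which can be learned only from other hands. We will see that the best hand-by-hand estimator has variance $4/(9n)$, whereas $M_n\sim1/(3n^2)$.

## Formalism

We extend the notation of Zinkevich et al. (2006). A finite tree $H$ of histories has outcomes $O$ and a utility $u:O\to\mathbf R$. All outcomes have length $T$. We write $h(t)$ for the first $t$ events of $h$, $h_{t+1}$ for the next event, and $h\circ e$ for $h$ followed by $e$. The set $H_t$ consists of the histories of length $t$.

At histories in a set $K$, the next event has a known distribution $k(\cdot|h)$. This covers chance and any agent whose strategy is known. Known events of probability zero are deleted from the tree.

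The other nonterminal histories are partitioned into a nonempty family $\mathcal I$ of **information sets**. All histories in $I\in\mathcal I$ have the same available actions and the same length, called the **level** of $I$. Any game whose information sets can be ordered consistently with play takes this form after adding dummy events; see Jakobsen, Sørensen, and Conitzer (2016) on such timeable games.

A **profile** $\sigma$ assigns an action distribution $\sigma_I$ to each $I$. We put $\sigma(e|h)=\sigma_I(e)$ for $h\in I$, and $\sigma(e|h)=k(e|h)$ for $h\in K$. If every information set is a singleton, this is the 2006 model.

### Probability, Expectation and Variance

Let $\Pr_\sigma[h]$ be the product of the event probabilities along $h$. Let $V^\sigma(h)$ be the expected utility when play continues from $h$ under $\sigma$. This is defined even if $\Pr_\sigma[h]=0$. The quantity to be estimated is $\theta(\sigma)=V^\sigma(\emptyset)$. The **advantage** $A^\sigma(h,e)=V^\sigma(h\circ e)-V^\sigma(h)$ satisfies

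$$u(o)=\theta(\sigma)+\sum_{t=0}^{T-1}A^\sigma(o(t),o_{t+1}),\qquad \sum_e\sigma(e|h)A^\sigma(h,e)=0. \tag{1}$$

The data are independent outcomes $o^1,\dots,o^n$, called **hands**, drawn under $\sigma$. Let $\mathcal F_t$ be generated by their prefixes of length $t$. For a tuple $\mathbf h=(h^1,\dots,h^n)$, put $\Pr_\sigma[\mathbf h]=\prod_i\Pr_\sigma[h^i]$. We write $\|W\|^2=\mathbf E_\sigma[W^2]$, and $\delta_a$ for the point mass on $a$.

### Unbiased Estimators

An estimator $\hat u:O^n\to\mathbf R$ is **unbiased** if $\mathbf E_\tau[\hat u]=\theta(\tau)$ for every profile $\tau$. We define $M_n(\sigma)$ as the minimum of $\mathbf{Var}_\sigma[\hat u]$ over all unbiased $\hat u$. The minimizer may depend on $\sigma$.

Our first estimator uses a **belief**, which is any profile $\rho$. For $I$ of level $t$, let $C_I=I\times H_t^{\,n-1}$. An element of $C_I$ describes one hand at $I$ and the other hands at the same time. Define

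$$\mathcal N_I=\Big\{g:C_I\to\mathbf R\ :\ \sum_{\mathbf h\in C_I}\Pr_\tau[\mathbf h]\,g(\mathbf h)=0\text{ for all }\tau\Big\},\qquad \|g\|_{I,\rho}^2=\sum_{\mathbf h\in C_I}\Pr_\rho[\mathbf h]\,g(\mathbf h)^2 .$$

Regard $A^\rho(\cdot,a)$ as a function on $C_I$ through the first coordinate. Let $\hat A^\rho(\cdot,a)$ minimize $\|\cdot\|_{I,\rho}$ over $A^\rho(\cdot,a)+\mathcal N_I$, with ties broken by least Euclidean norm. This selection is linear, so (1) gives

$$\sum_a\rho_I(a)\hat A^\rho(\cdot,a)=0. \tag{2}$$

Let $\mathbf o^i(t)$ list the prefixes of length $t$, with hand $i$ moved to the front. The **projected advantage sum** is

$$\hat u_\rho=\theta(\rho)+\frac1n\sum_{i=1}^n\ \sum_{t:\,o^i(t)\notin K}\hat A^\rho\big(\mathbf o^i(t),o^i_{t+1}\big). \tag{3}$$

To compute it, average the matrix $(\Pr_\tau[\mathbf h]\Pr_\tau[\mathbf h'])_{\mathbf h,\mathbf h'\in C_I}$ over uniformly random $\tau$. The kernel of the average is $\mathcal N_I$, and its entries are products of known probabilities and Dirichlet moments. So (3) takes a number of arithmetic operations polynomial in $|H|^n$.

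Our second estimator learns the profile from the match. Fix an integer $m\ge1$ with $Tm<n$, and an arbitrary default profile $\rho$. Divide the first $Tm$ hands into **reserve blocks** $0,\dots,T-1$, each of size $m$. The other $n'=n-Tm$ hands are the **main hands**.

Call $I$, of level $t$, **certified** if a hand in block $t$ reaches it. The action of the first such hand is the **spare action** of $I$. Define $\hat\sigma_I$ to be:

1. the action frequencies of the main hands at $I$, if $I$ is certified and some main hand reaches it;
2. the point mass on the spare action, if $I$ is certified and no main hand reaches it;
3. $\rho_I$, if $I$ is not certified.

Put

$$\hat u^{0}=\theta(\hat\sigma)+\frac1{n'}\sum_{i\text{ main}}\ \sum_{t}A^{\hat\sigma}\big(o^i(t),o^i_{t+1}\big), \tag{4}$$

where $t$ ranges over the times at which hand $i$ is in an uncertified information set. The **pooled advantage sum** $\hat u_{\rm pool}$ is the average of (4) over the $n$ cyclic shifts of the hands. It takes $O(n|H|+n^2T)$ arithmetic operations.

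## Theoretical Results

Theorems 1 and 3 concern unbiasedness. Theorem 4 gives the exact minimum variance, and Theorem 8 shows that the pooled sum nearly attains it. Theorem 10 shows that both kinds of loss in Theorem 8 are necessary.

### Characterization of Unbiased Estimators

**Theorem 1** *For every $\rho$ and $n$, $\hat u_\rho$ is unbiased. Whenever $Tm<n$, so is $\hat u_{\rm pool}$.*

**Proof:** Let $\sigma$ be the true profile. Since $\hat A^\rho(\cdot,a)-A^\rho(\cdot,a)\in\mathcal N_I$, the expected contribution of one hand at $I$ to the inner sum in (3) is

$$\sum_a\sigma_I(a)\sum_{\mathbf h\in C_I}\Pr_\sigma[\mathbf h]\hat A^\rho(\mathbf h,a)=\sum_a\sigma_I(a)\sum_{h\in I}\Pr_\sigma[h]A^\rho(h,a).$$

Advantages at known histories have mean zero. Summing over $I$ and applying (1) to $\rho$ gives $\mathbf E_\sigma[\hat u_\rho]=\theta(\sigma)$.

For the pooled sum, it suffices to treat $\hat u^0$. Let $\mathcal G_t$ be generated by:

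- the first $t$ events of the main hands;
- the first $s$ events of the hands in block $s$, for every $s$;
- the next event of the hands in block $s$, for every $s<t$.

The certified sets are determined by $\mathcal G_0$. Let $\tilde\sigma$ equal $\sigma$ on them and $\rho$ elsewhere. For $I$ of level $t$, the vector $\hat\sigma_I$ is $\mathcal G_{t+1}$-measurable. In each of the three cases, $\mathbf E[\hat\sigma_I|\mathcal G_t]=\tilde\sigma_I$. Backward induction on $V^{\hat\sigma}(h)=\sum_e\hat\sigma(e|h)V^{\hat\sigma}(h\circ e)$ therefore gives

$$\mathbf E[V^{\hat\sigma}(h)\,|\,\mathcal G_t]=V^{\tilde\sigma}(h)\qquad(h\in H_t).$$

If $h\in H_t$ lies in an uncertified set, then $A^{\hat\sigma}(h,a)=V^{\hat\sigma}(h\circ a)-\sum_e\rho(e|h)V^{\hat\sigma}(h\circ e)$. Its expectation given $\mathcal G_{t+1}$ is $A^{\tilde\sigma}(h,a)$. Whether a main hand passes through $h\circ a$ is determined by $\mathcal G_{t+1}$, and the main hands are independent of $\mathcal G_0$.

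Thus $\mathbf E[\hat u^0|\mathcal G_0]$ is $\theta(\tilde\sigma)$ plus the expected sum of $A^{\tilde\sigma}$ over the uncertified steps of a hand drawn under $\sigma$. At all other steps $\sigma$ and $\tilde\sigma$ agree, so $A^{\tilde\sigma}$ has mean zero there. By (1), the total is $\theta(\sigma)$. ■

For the converse direction, fix $\sigma$ and a statistic $W:O^n\to\mathbf R$. Let $V_W(\mathbf h)$ be the expectation of $W$ when the hands continue independently from $\mathbf h$ under $\sigma$. For $\mathbf h\in H_t^n$, let $D_i^W(\mathbf h,e)$ be the change in $V_W$ when $e$ is appended to $h^i$.

**Lemma 2** *If $W$ is symmetric in the hands and $\mathbf E_\tau[W]=0$ for all $\tau$, then $D_1^W(\cdot,a)\in\mathcal N_I$ for every $I$ and every action $a$ at $I$.*

**Proof:** Let $I$ have level $t$, and take any $\tau$. For $s\in[0,1]$, let $\tau^s$ follow $\tau$ before level $t$ and $\sigma$ from level $t$ onward, except that $\tau^s_I=\sigma_I+s(\delta_a-\sigma_I)$. Then

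$$0=\mathbf E_{\tau^s}[W]=\sum_{\mathbf h\in H_t^n}\Pr_\tau[\mathbf h]\sum_{e_1,\dots,e_n}V_W(h^1\circ e_1,\dots,h^n\circ e_n)\prod_i\tau^s(e_i|h^i).$$

Differentiating at $s=0$ gives $\sum_i\sum_{\mathbf h:\,h^i\in I}\Pr_\tau[\mathbf h]D_i^W(\mathbf h,a)=0$. By symmetry, the $n$ terms of the outer sum are equal, so each is zero. ■

**Theorem 3** *For $n=1$, an estimator is unbiased if and only if it has the form*

$$\hat u(o)=u(o)+\sum_tD(o(t),o_{t+1}),$$

*where $\sum_ek(e|h)D(h,e)=0$ for all $h\in K$, and $D(\cdot,a)\in\mathcal N_I$ for all $I$ and $a$.*

**Proof:** Under these conditions, the terms at each known history and at each information set have mean zero under every profile. Conversely, let $\hat u$ be unbiased. Put $W=\hat u-u$ and $D=D_1^W$, for any fixed $\sigma$. The sum telescopes to $W(o)-\mathbf E_\sigma[W]=W(o)$. The first condition follows from the definition of $V_W$, and the second from Lemma 2. ■

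### Unbiased Estimators of Low Variance

**Theorem 4** *For every $\sigma$ and $n$, the estimator $\hat u_\sigma$ has minimum variance under $\sigma$ among all unbiased estimators, and*

$$M_n(\sigma)=\frac1n\sum_{I\in\mathcal I}\sum_a\sigma_I(a)\,\big\|\hat A^\sigma(\cdot,a)\big\|_{I,\sigma}^2 . \tag{5}$$

**Proof:** By (2), the terms of (3) at time $t$ have mean zero given $\mathcal F_t$. They are also conditionally independent across hands. All terms are therefore orthogonal, and $\mathbf{Var}_\sigma[\hat u_\sigma]$ equals the right side of (5).

Now let $\hat u$ be unbiased. Averaging over permutations of the hands preserves unbiasedness and does not increase variance, so assume $\hat u$ is symmetric. Define

$$\Delta_{t,i}=\mathbf E_\sigma[\hat u\,|\,\mathcal F_t,o^i_{t+1}]-\mathbf E_\sigma[\hat u\,|\,\mathcal F_t].$$

These variables are centered and orthogonal, and $\mathbf E_\sigma[\hat u\Delta_{t,i}]=\|\Delta_{t,i}\|^2$. Bessel's inequality and symmetry give

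$$\mathbf{Var}_\sigma[\hat u]\ge n\sum_t\|\Delta_{t,1}\|^2\ge n\sum_I\sum_a\sigma_I(a)\|D_1^{\hat u}(\cdot,a)\|^2_{I,\sigma}.$$

Apply Lemma 2 to $W=\hat u-\frac1n\sum_iu(o^i)$. It shows that $nD_1^{\hat u}(\cdot,a)\in A^\sigma(\cdot,a)+\mathcal N_I$. Hence $\|D_1^{\hat u}(\cdot,a)\|_{I,\sigma}\ge\frac1n\|\hat A^\sigma(\cdot,a)\|_{I,\sigma}$, which proves the lower bound. ■

With one hand and singleton information sets, $\mathcal N_I=\{0\}$, and Theorems 3 and 4 reduce to the 2006 characterization and optimality theorems. With one hand and one unknown agent of perfect recall, $\hat A^\sigma$ at a reached set is the advantage averaged over what that agent cannot see. This is the kind of averaging used by AIVAT.

We now remove the need for a correct belief. Fix $\sigma$, and let $p_I$ be the probability that a hand reaches $I$. Put $\mathcal I_\sigma=\{I:p_I>0\}$ and $p=\min_{I\in\mathcal I_\sigma}p_I$. Treating $\theta$ as a polynomial in the action probabilities, define

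$$f(y)=\theta(\sigma+y)-\theta(\sigma),\qquad y=(y_I)_{I\in\mathcal I_\sigma}.$$

Group $y$ by level into blocks $y_0,\dots,y_{T-1}$. A hand meets at most one information set per level. So $f$ is **multi-affine**, meaning affine in each block separately.

Let $\Gamma_I=\operatorname{diag}(\sigma_I)-\sigma_I\sigma_I^\top$. Let the $Y_I$ be independent centered Gaussian vectors with covariances $\Gamma_I/(np_I)$, independent of the hands. Define

$$B_n=\mathbf E[f(Y)^2]=\sum_{j=1}^T\beta_jn^{-j}. \tag{6}$$

Here $\beta_j\ge0$ is the contribution of the monomials of degree $j$, and does not depend on $n$. We will compare both $M_n$ and the pooled sum with $B_n$. To avoid constants that grow with the size of the game, we need two lemmas.

Say that a statistic has **degree at most $d$** if it is a sum of functions that each depend on at most $d$ hands.

**Lemma 5** *Let $J_i$ be the indicator of an event of probability $q$ that depends only on hand $i$. Let $\omega_i\in[0,1]$, $N=\sum_i\omega_iJ_i$, and $\mu=\mathbf E[N]$.*

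*(a) If $g$ has degree at most $d$, then $|\mathbf E[(N-\mu)g^2]|\le(2\sqrt{d\mu}+d)\|g\|^2$.*

*(b) If $g$ has degree at most $d-1$, then $\|(N-\mu)g\|\le(2\sqrt{d\mu}+d)\|g\|$.*

**Proof:** Write $g=g_i+r_i$, where $g_i$ is $g$ averaged over hand $i$. In the orthogonal decomposition of $g$ by subsets of hands (Hoeffding 1948; Efron & Stein 1981), only subsets of size at most $d$ occur. The remainder $r_i$ collects the subsets containing $i$. Hence $\sum_i\|r_i\|^2\le d\|g\|^2$.

Put $b_i=J_i-q$. Since $\mathbf E[b_ig_i^2]=0$,

$$\mathbf E[(N-\mu)g^2]=\sum_i\omega_i\big(2\mathbf E[b_ig_ir_i]+\mathbf E[b_ir_i^2]\big).$$

We have $|b_i|\le1$ and $\sum_i\omega_i^2\|b_ig_i\|^2\le\mu\|g\|^2$. Cauchy–Schwarz gives (a).

By (a), the symmetric form $\mathbf E[(N-\mu)gg']$ has norm at most $2\sqrt{d\mu}+d$ on statistics of degree at most $d$. Taking $g'=(N-\mu)g$ gives (b). ■

For a set $L$ of levels, let $f^L$ be the sum of the monomials of $f$ that involve every level in $L$. Thus $f^\emptyset=f$.

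**Lemma 6** *Let $X_0,\dots,X_{T-1}$ be random blocks, with $X_t$ measurable in $\mathcal F_{t+1}$. Suppose that, given $\mathcal F_t$, the components $X_I$ of $X_t$ are centered and uncorrelated, with covariances $Z_I\Gamma_I/(np_I)$ for scalars $Z_I$. Suppose also that*

$$\mathbf E[Z_Ig^2]\le\lambda_t\mathbf E[g^2]$$

*for every multi-affine function $g$ of $X_0,\dots,X_{t-1}$. If $\Lambda\ge1$ and $\lambda_t\le\Lambda$ for all $t\notin L$, then*

$$\|f^L(X)\|^2\le\Lambda^TB_n\prod_{t\in L}\lambda_t .$$

**Proof:** Replace $X_t$ by $\sqrt{\lambda_t}Y_t$, beginning with the last level. At step $t$, condition on the Gaussians already inserted. The function then has the form $g_0+\sum_I\langle g_I,X_I\rangle$, with coefficients multi-affine in the earlier blocks. Its second moment is

$$\mathbf E[g_0^2]+\sum_I\frac{\mathbf E[Z_I\,|\Gamma_I^{1/2}g_I|^2]}{np_I}.$$

Apply the hypothesis to each coordinate of $\Gamma_I^{1/2}g_I$. This shows that the replacement does not decrease the second moment.

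After all replacements, the parts of $f$ that involve different sets $S$ of levels are orthogonal. The second moment of each part is its contribution to $B_n$ times $\prod_{t\in S}\lambda_t$. For $S\supseteq L$, this product is at most $\Lambda^T\prod_{t\in L}\lambda_t$. ■

We apply the lemma to **weighted sums**. For $w\in\mathbf R^n$, let

$$X^w_I=\frac1{p_I}\sum_{i\text{ reaching }I}w_i(\delta_{a_i}-\sigma_I),$$

where $a_i$ is the action of hand $i$ at $I$. Here $Z_I=(n/p_I)\sum_{i\text{ reaching }I}w_i^2$.

If all earlier blocks are weighted sums, possibly with different weights, then $g$ has degree at most $T-1$. Lemma 5(a) gives $\mathbf E[Ng^2]\le(\sqrt\mu+\sqrt T)^2\|g\|^2$. Taking $\omega_i=w_i^2/\|w\|_\infty^2$, we may therefore use

$$\lambda(w)=n\big(\|w\|_2+\|w\|_\infty\sqrt{T/p}\big)^2. \tag{7}$$

Let $\xi$ be the weighted sum with all weights $1/n$.

**Lemma 7** *For every $n$ and every unbiased $\hat u$,*

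$$\mathbf{Var}_\sigma[\hat u]\le M_n(\sigma)+\|\hat u-\theta(\sigma)-f(\xi)\|^2. \tag{8}$$

*Moreover, with $\alpha=(1+\sqrt{T/(np)})^{2T}$, we have $\|f(\xi)\|^2\le\alpha B_n$ and $M_n(\sigma)\ge B_n/\alpha$.*

**Proof:** Consider a monomial $\prod_{I\in S}y_I(b_I)$ of $f$, and put $v_I=\Gamma_I\delta_{b_I}/(np_I)$. For small $s_I$, the vector $\sigma+\sum_{I\in S}s_Iv_I$ is a profile with the same supports as $\sigma$. Its likelihood ratio against $\sigma$ is

$$\prod_{I\in S}\ \prod_{a:\,\sigma_I(a)>0}\big(1+s_Iv_I(a)/\sigma_I(a)\big)^{N(I,a)},$$

where $N(I,a)$ counts the hands that play $a$ at $I$. Differentiating once in each $s_I$ at zero gives $\prod_{I\in S}\xi_I(b_I)$. Unbiasedness therefore implies

$$\mathbf E_\sigma\Big[(\hat u-\theta(\sigma))\prod_{I\in S}\xi_I(b_I)\Big]=\Big(\prod_{I\in S}\partial_{v_I}\Big)f(0)=\mathbf E\Big[f(Y)\prod_{I\in S}Y_I(b_I)\Big].$$

For the last equality, only monomials of $f$ on exactly the sets in $S$ survive the expectation, and $\mathbf E[Y_IY_I(b_I)]=v_I$. Summing over the monomials of $f$, with their coefficients, gives

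$$\mathbf E_\sigma[(\hat u-\theta(\sigma))f(\xi)]=B_n. \tag{9}$$

Consequently, every unbiased estimator satisfies

$$\mathbf{Var}_\sigma[\hat u]=2B_n-\|f(\xi)\|^2+\|\hat u-\theta(\sigma)-f(\xi)\|^2.$$

In particular $M_n(\sigma)\ge2B_n-\|f(\xi)\|^2$, and (8) follows. Lemma 6 and (7) give $\|f(\xi)\|^2\le\alpha B_n$. Cauchy–Schwarz in (9) then gives $M_n(\sigma)\ge B_n/\alpha$. ■

We can now prove the main result. The bound in the introduction is the case $m=\lceil\sqrt n\rceil$.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $u$ take values in $[0,1]$, and let $\sigma$ and the default $\rho$ be any profiles. If $n\ge2T^2m$ and $np\ge T^3$, then*

$$\mathbf{Var}_\sigma[\hat u_{\rm pool}]\le\Big(1+\frac{CT^3}{np}+\frac{CT^6m^2}{n^2}\Big)M_n(\sigma)+CT^2|\mathcal I|\exp(-mp/8).$$

**Proof:** We show that $\hat u_{\rm pool}$ is close to $\theta(\sigma)+f(\xi)$ and apply (8). The hypotheses give $n/n'\le1+1/T\le2$. Put $\eta=1/(2T)$ and $\Lambda=\exp(4/T)$. Below, $C$ denotes absolute constants that may change from line to line.

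Consider one cyclic shift. For $I\in\mathcal I_\sigma$, let $N_I$ count the main hands that reach $I$. Put $\mu_I=n'p_I$ and $\bar N_I=\max\{N_I,(1-\eta)\mu_I\}$. Let $S_I$ be the sum of $\delta_{a_i}-\sigma_I$ over those hands, and define

$$\varepsilon_I=S_I/\bar N_I,\qquad \xi'_I=S_I/\mu_I,\qquad \zeta=\xi'-\xi .$$

Both $\xi'$ and $\zeta$ are weighted sums. We first record constants for Lemma 6. Except for $\varepsilon$, they apply when all earlier blocks are weighted sums.

- For $\xi$ and $\xi'$, (7) gives $\lambda\le(1+1/T)(1+\sqrt2/T)^2\le\Lambda$.
- For $\varepsilon$, we have the pointwise bound $Z_I=np_IN_I/\bar N_I^2\le(n/n')/(1-\eta)\le\Lambda$.
- For $\zeta$, the weights satisfy $\|w\|_2^2=Tm/(nn')$ and $\|w\|_\infty=1/n$. So (7) gives $\lambda\le\kappa:=4Tm/n+2T/(np)$.
- For $\varepsilon-\xi'$, the inequalities $N_I\le\bar N_I$ and $|\bar N_I-\mu_I|\le|N_I-\mu_I|$ give
$$Z_I=np_IN_I\Big(\frac1{\bar N_I}-\frac1{\mu_I}\Big)^2\le\frac{4(N_I-\mu_I)^2}{\mu_I^2}.$$
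Since $\mu_I\ge np/2\ge T/2$, Lemma 5(b) with $d=T$ allows $\lambda=96T/(np)$.

*Step 1: from $\hat u^0$ to $f(\varepsilon)$.* Call the match good if every $I\in\mathcal I_\sigma$ is certified and has $N_I\ge(1-\eta)\mu_I$. The Chernoff bound gives $\Pr[N_I<(1-\eta)\mu_I]\le\exp(-\eta^2\mu_I/2)$. So the match fails to be good with probability at most

$$|\mathcal I|\big(\exp(-mp)+\exp(-np/(16T^2))\big)\le2|\mathcal I|\exp(-mp/8).$$

Almost surely on a good match, the sum in (4) is empty and $\hat\sigma=\sigma+\varepsilon$ on $\mathcal I_\sigma$. On those sets $\hat\sigma$ uses only actions supported by $\sigma$, so it never reaches any other information set. Hence $\hat u^0=\theta(\sigma)+f(\varepsilon)$.

On every match, $\sigma+\varepsilon$ is a profile because $N_I\le\bar N_I$. Also $\hat u^0\in[-T,T+1]$. Therefore

$$\|\hat u^0-\theta(\sigma)-f(\varepsilon)\|^2\le2(T+1)^2|\mathcal I|\exp(-mp/8). \tag{10}$$

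*Step 2: from $f(\varepsilon)$ to $f(\xi')$.* Changing one level at a time gives

$$f(\varepsilon)-f(\xi')=\sum_tf^{\{t\}}\big(\xi'_{<t},\ \varepsilon_t-\xi'_t,\ \varepsilon_{>t}\big).$$

In each term, the blocks before level $t$ are weighted sums, and the blocks after it have a pointwise bound on $Z_I$. Lemma 6 applies, with $\Lambda^T=\exp(4)$. The triangle inequality gives

$$\|f(\varepsilon)-f(\xi')\|\le CT\sqrt{T/(np)}\,\sqrt{B_n}. \tag{11}$$

*Step 3: from $f(\xi')$ to $f(\xi)$.* Expand $f(\xi+\zeta)$. Group the terms with at least two factors from $\zeta$ by the first two levels $s<t$ that supply them. This gives

$$f(\xi')=f(\xi)+\langle\nabla f(\xi),\zeta\rangle+\sum_{s<t}f^{\{s,t\}}(X^{s,t}).$$

Here $X^{s,t}$ equals $\zeta$ at levels $s$ and $t$, equals $\xi$ at the other levels before $t$, and equals $\xi'$ after $t$. All these blocks are weighted sums. By Lemma 6,

$$\Big\|\sum_{s<t}f^{\{s,t\}}(X^{s,t})\Big\|\le CT^2\kappa\sqrt{B_n}. \tag{12}$$

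*Step 4: averaging the shifts.* The vector $\xi$ is the same for all shifts. Each hand is a main hand in exactly $n'$ shifts, so $\zeta$ averages to zero. The terms $\langle\nabla f(\xi),\zeta\rangle$ therefore cancel exactly. Combining (10), (11), and (12), and using $T^3/(np)\le1$, we obtain

$$\|\hat u_{\rm pool}-\theta(\sigma)-f(\xi)\|^2\le C\Big(\frac{T^3}{np}+\frac{T^6m^2}{n^2}\Big)B_n+CT^2|\mathcal I|\exp(-mp/8). \tag{13}$$

Since $np\ge T^3$, Lemma 7 gives $B_n\le\exp(2)M_n(\sigma)$. The theorem follows from (8) and Theorem 1. ■

Call $\sigma$ **flat** if $\theta$ is constant on the profiles that use only actions supported by $\sigma$. This happens exactly when the polynomial $f$ vanishes on the support of $Y$, that is, when every $\beta_j$ is zero.

**Corollary 9** *Fix a game and a profile $\sigma$ that is not flat. Let $r$ be the least index with $\beta_r>0$, and take $m=\lceil\sqrt n\rceil$. As $n\to\infty$,*

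$$M_n(\sigma)\sim\beta_rn^{-r},\qquad \mathbf{Var}_\sigma[\hat u_{\rm pool}]=\big(1+O(1/n)\big)M_n(\sigma).$$

**Proof:** Rescale $u$ to $[0,1]$. By (6), $B_n\sim\beta_rn^{-r}$. Lemma 7 gives $M_n\ge(1-o(1))B_n$. The same lemma and (13) give

$$\sqrt{M_n}\le\|f(\xi)\|+\|\hat u_{\rm pool}-\theta(\sigma)-f(\xi)\|\le(1+o(1))\sqrt{B_n}.$$

The additive term in Theorem 8 is thus $o(M_n/n)$, which proves the second claim. ■

It remains to show that a correct belief has some value. In the **coin game**, a known fair coin is tossed. On tails the utility is zero. On heads an unknown agent chooses utility one with probability $s$, and utility zero otherwise.

**Theorem 10** *Let $(\hat u_n)$ be any sequence of unbiased estimators for the coin game.*

*(a) For every $\gamma\in(0,1)$, there is an $s\in(0,1)$ such that $\mathbf{Var}_s[\hat u_n]>(1+\gamma/n)M_n(s)$ for infinitely many $n$.*

*(b) $M_n(0)=M_n(1)=0$, but $\max_{s\in\{0,1\}}\mathbf{Var}_s[\hat u_n]\ge2^{-n}/16$.*

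**Proof:** Let $N$ count the heads. Let $U$ be the total utility minus $sN$, and put $v=s(1-s)$. For each fixed $s$, the estimator $\hat u^*=s/2+U/n$ is unbiased and has variance $v/(2n)$ under $s$.

This gives $M_n(0)=M_n(1)=0$. The match consisting only of tails has probability $2^{-n}$. On it, any estimator errs by at least $1/4$ for one of these two profiles. This proves (b).

For $0<s<1$, the derivative of the log likelihood is $U/v$. Differentiating the unbiasedness condition shows that $\hat u_n-\hat u^*$ is orthogonal to $U$. It also has mean zero. Hence $M_n(s)=v/(2n)$ and

$$\mathbf{Var}_s[\hat u_n]=M_n(s)+\|\hat u_n-\hat u^*\|^2.$$

Suppose $\mathbf{Var}_s[\hat u_n]\le(1+\gamma/n)M_n(s)$, so that $\|\hat u_n-\hat u^*\|^2\le\gamma v/(2n^2)$. Put $G=N-n/2$ and $\phi(s)=\mathbf E_s[\hat u_nG]$. Then $\phi'(s)=\mathbf E_s[\hat u_nGU]/v$. Conditioning on $N$ gives

$$\mathbf E_s[\hat u^*G]=0,\qquad \mathbf E_s[\hat u^*GU]=v/4,\qquad \|G\|^2=n/4,\qquad \|GU\|^2=vn^2/8 .$$

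By Cauchy–Schwarz, $|\phi(s)|\le n^{-1/2}$ and $\phi'(s)\ge(1-\sqrt\gamma)/4$. For large $n$, these inequalities cannot both hold throughout a fixed interval of positive length.

If (a) were false, the closed sets

$$\{s\in[\tfrac14,\tfrac34]:\mathbf{Var}_s[\hat u_n]\le(1+\gamma/n)M_n(s)\text{ for all }n\ge j\},\qquad j=1,2,\dots,$$

would cover $[\frac14,\frac34]$. By the Baire category theorem, one of them would contain such an interval, a contradiction. ■

## Results for Poker

We compare the pooled sum with existing estimators by calculation. Suppose a method averages one score per hand, and each score is unbiased for all profiles given the earlier hands. Its errors are martingale differences with conditional variance at least $M_1(\sigma)$. Its variance is therefore at least $M_1(\sigma)/n$. This covers advantage sums, MIVAT, and AIVAT, with any value function that is fixed or learned from earlier hands.

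**Equilibria.** Take a two-player zero-sum game in our model, with both players unknown, and an equilibrium $\sigma$ that is not flat. Shifting probability among the supported actions at one information set cannot change $\theta$, since one direction would profit the acting player. Thus $\beta_1=0$, and the pooled sum has variance $O(n^{-2})$. On the other hand, $M_1(\sigma)>0$ by Lemma 7. Every hand-by-hand method above is therefore worse by a factor of order at least $n$.

**The One-Card Game.** At the equilibrium, Alice's supported actions have zero advantage. Bob's information set contains two histories, with probabilities $x/2$ and $y/2$. These are linearly independent functions of the profile, so $\mathcal N_I=\{0\}$ for $n=1$. Calling rather than folding changes Alice's utility by $1$ at the first history and by $-3$ at the second. Theorem 4 gives

$$M_1=\tfrac29\big(\tfrac12\cdot1+\tfrac16\cdot9\big)=\tfrac49 .$$

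With $x=1$, the expected utility is $\frac13-\frac32(y-\frac13)(q-\frac23)$. The information sets governing $y$ and $q$ are reached with probabilities $1/2$ and $2/3$. Hence

$$B_n=\frac94\cdot\frac4{9n}\cdot\frac1{3n}=\frac1{3n^2}.$$

| Estimator | Variance |
|---|---|
| Average winnings | $20/(9n)$ |
| Best hand-by-hand estimator, given a correct belief | $4/(9n)$ |
| Best unbiased estimator, given a correct belief | $(1+o(1))/(3n^2)$ |
| Pooled advantage sum, with any default | $(1+o(1))/(3n^2)$ |

## Conclusion

For finite games with information sets at fixed times, we determined the minimum variance of an unbiased estimator from any number of complete, independent hands. We also showed that one explicit estimator approaches this minimum without a correct belief. Its relative excess is $O(1/n)$ at every profile that is not flat, and no better rate holds in general.

The guarantees have limits. The exact optimum is computed in time exponential in $n$. The variance bound for the pooled sum needs every reachable information set to be visited many times, so it says nothing about full Texas hold'em at realistic match lengths, although the estimator remains unbiased there. Finding an efficiently computable estimator that is near-optimal when most information sets are never visited remains open.

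## References

Barankin, E. W. 1949. Locally best unbiased estimates. *Annals of Mathematical Statistics* 20(4):477–501.

Bhattacharyya, A. 1946. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8:1–14.

Bowling, M.; Johanson, M.; Burch, N.; and Szafron, D. 2008. Strategy evaluation in extensive games with importance sampling. In *ICML*, 72–79.

Burch, N.; Schmid, M.; Moravčík, M.; Morrill, D.; and Bowling, M. 2018. AIVAT: A new variance reduction technique for agent evaluation in imperfect information games. In *AAAI*.

Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W.; and Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21(1):C1–C68.

Efron, B. 1975. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* 3(6):1189–1242.

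Efron, B., and Stein, C. 1981. The jackknife estimate of variance. *Annals of Statistics* 9(3):586–596.

Görgen, C.; Leonelli, M.; and Marigliano, O. 2020. The curved exponential family of a staged tree. arXiv:2010.15515.

Grünewälder, S., and Obermayer, K. 2009. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Jakobsen, S. K.; Sørensen, T. B.; and Conitzer, V. 2016. Timeability of extensive-form games. In *ITCS*, 191–199.

Jiang, N., and Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*.

Kim, J., and Sandholm, T. 2026. Heuristic pathologies and further variance reduction via uncertainty propagation in the AIVAT family of techniques. arXiv:2605.14261.

Li, B.; Chen, Y.; and Huang, L. 2026. AV-AIVAT: 74× cheaper agent evaluation with certified anytime-valid stopping in imperfect-information games. arXiv:2608.06362.

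Portnoy, S. 1977. Asymptotic efficiency of minimum variance unbiased estimators. *Annals of Statistics* 5(3):522–529.

White, M., and Bowling, M. 2009. Learning a value analysis tool for agent evaluation. In *IJCAI*, 1976–1981.

Zinkevich, M.; Bowling, M.; Bard, N.; Kan, M.; and Billings, D. 2006. Optimal unbiased estimators for evaluating agent performance. In *AAAI*, 573–578.
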